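# Vanishing Gradients in the Zero-Infinity GAN: Sharp Lower Bounds for Two-Timescale Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zero-Infinity GAN of Lee and Kim uses a linear loss to avoid vanishing gradients, and is trained by extragradient with a large timescale ratio $\tau$. We show that its sigmoid hidden layer brings vanishing gradients back, and that timescale separation makes them worse.

First, suppose that a hyperplane through the origin separates the real samples from the initially generated ones, and that the steps are small and obey a curvature rule. For almost every initial discriminator and all large $\tau$, the generator then needs $\exp(\Omega(\sqrt\tau))$ iterations to leave a fixed neighborhood of its starting point. If the ratio increases so that $\sum_k \log k/(k\tau_k)<\infty$, it never leaves. An example shows that the exponent and the summability condition are sharp.

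Second, for an open set of data, we find open sets of initializations from which training converges to a wrong generator, at every width and under every bounded step-size schedule.

Third, we construct three-sample problems that the generator can fit exactly, but on which last-layer training from zero ends at Wasserstein distance at least $1/6$ from the data. This holds at every width and for almost every initial discriminator, once $\tau$ is large enough and the step size is then small enough.

**Keywords:** Zero-Infinity GAN, Two-timescale extragradient, Vanishing gradients, Lower bounds

## 1. Introduction

In classification with separable data, gradient descent drives the weights to infinity at a logarithmic pace while the gradients decay [8, 16]. For a classifier, this behavior is benign. In a generative adversarial network (GAN), however, the classifier's gradients are all that the generator learns from. Their decay is commonly blamed on the logistic loss [1].

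Lee and Kim [11] recently proposed the Zero-Infinity GAN, which has a linear loss and no Lipschitz constraint. They analyze the local stability of two-timescale extragradient (EG) at global solutions, for a large timescale ratio $\tau$. They also show that last-layer training from zero selects a minimum-norm generator for some matching of latent variables to data, *provided* it converges to a global solution. Global convergence is left open.

This paper shows that these results cannot be made global. Under the linear loss, each hidden neuron of the discriminator is itself a classifier trained with a sigmoid loss. Given enough time it saturates, and timescale separation gives it that time. The output weights do grow without bound, but too slowly to compensate. Our contributions are as follows.

- Section 4 treats linearly separable samples, with small steps that obey a curvature rule. A large constant ratio costs $\exp(\Omega(\sqrt\tau))$ iterations, and a polynomially increasing ratio stalls the generator forever. An example shows that the underlying bound is sharp.
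- Section 5 shows that, for an open set of data, no width and no bounded step-size schedule gives convergence to a solution from almost every initialization.
- Section 6 constructs problems on which training from zero fails for almost every initial discriminator, for large $\tau$ and small steps. Hence the proviso in the implicit bias result of [11] cannot be removed.

## 2. Related works

**Vanishing gradients in GANs.** Arjovsky and Bottou [1] show that the generator gradient of the original GAN vanishes as the discriminator approaches optimality, without counting iterations. Li et al. [12] observe vanishing gradients and discriminator collapse in simulations of a Gaussian mixture model. Becker et al. [2] find instability and bad local equilibria for kernel discriminators. The closest failure theorem is due to Jelassi et al. [7]. For the logistic loss, a cubic discriminator and two-mode data, they prove that stochastic gradient descent ascent (GDA) misses the modes up to the time it becomes approximately stationary. Our lower bound concerns the linear loss, includes EG, applies to arbitrary separable samples and smooth generators, and is sharp in $\tau$.

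**Timescale separation.** Large ratios are motivated by local stability theory [3, 5, 9]. Because the required ratio is hard to compute, Kim and Kim [10] let it increase during training. We study such schedules for GDA and EG, but not their double-step alternating method. Complexity results for two-timescale methods, such as [6, 13], concern approximate stationarity in structured games. We instead bound the time needed to approach the data.

**Classification with separable data.** Our proofs borrow Novikoff's perceptron argument [14], and the logarithmic weight growth and support-vector picture of [8, 16]. One special case uses the orthogonal separability of Phuong and Lampert [15]. The conserved quantity in Appendix C is analogous to the balancing laws of [4]. The new difficulty is that the classified points move, and are moved by all the classifiers together.

## 3. Problem settings

**The Zero-Infinity GAN.** Let $x_1,\dots,x_n\in\mathbb R^d$ be the data. Let $y_1(\theta),\dots,y_n(\theta)$ be the generator's outputs at presampled latent variables, assumed $C^2$ in the parameter $\theta$. With $r$ hidden neurons and the sigmoid $\sigma$, the problem of [11] is

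$$\min_\theta\max_{w,A}\ f:=\sum_{l=1}^r w_l\,h(a_l,\theta),\qquad h(a,\theta):=\frac1n\sum_{i=1}^n\big[\sigma(a^\top x_i)-\sigma(a^\top y_i(\theta))\big].$$

Write $\zeta_1,\dots,\zeta_{2n}$ for the signed samples $x_1,\dots,x_n,-y_1,\dots,-y_n$, and let $\psi:=\sigma-\frac12$, which is odd. Then $h=\frac1n\sum_j\psi(a^\top\zeta_j)$ and $|h|<1$. We measure how far a neuron is from saturation by

$$S(a,\theta):=\frac1n\sum_{j=1}^{2n}\sigma'(a^\top\zeta_j)\le\frac12 .$$

We use the facts $\frac14e^{-|u|}\le\sigma'(u)\le e^{-|u|}$, $|\sigma''|\le\sigma'$ and $|u|\sigma'(u)\le\frac14$.

**Two-timescale methods.** Let $\omega=(\theta,w,A)$, $F=(\nabla_\theta f,-\nabla_wf,-\nabla_Af)$ and $\Lambda_\tau=\mathrm{diag}\{I/\tau,I,I\}$. We consider

$$\hat\omega_k=\omega_k-\beta\eta_k\Lambda_{\tau_k}F(\omega_k),\qquad \omega_{k+1}=\omega_k-\eta_k\Lambda_{\tau_k}F(\hat\omega_k),\tag{1}$$

with $\eta_k>0$ and $1\le\tau_0\le\tau_1\le\cdots$. This is GDA for $\beta=0$ and EG for $\beta=1$. All our results hold for both. The *sign flip* $(w_l,a_l)\mapsto(-w_l,-a_l)$ of any neuron commutes with (1).

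## 4. Exponential cost of timescale separation

### 4.1. Separable samples and step sizes

**Assumption 1.** *There are a unit vector $v$ and $\gamma,R,B,\rho>0$ such that $v^\top\zeta_j\ge\gamma$, $\|\zeta_j\|\le R$ and $\|D_\theta y_i\|\le B$ for all $i,j$ whenever $\|\theta-\theta_0\|\le\rho$.*

By continuity, this holds whenever a hyperplane through the origin strictly separates the real samples from the initially generated ones. Inside the ball, the Wasserstein distance $W_1$ between the two empirical distributions is at least $2\gamma$. So training cannot succeed without leaving the ball.

There are two natural examples. If $d\ge2n$, as in the MNIST experiment of [11], the $2n$ samples are generically linearly independent and hence separable. If the neurons have biases, we append a coordinate $1$ to every sample. The assumption then holds for the zero generator whenever the convex hull of the data avoids the origin.

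Since $\|\nabla^2_{a_la_l}f\|\le R^2|w_l|S(a_l,\theta)$, a natural curvature rule for the steps is

$$\eta_k\Big(1+\max_l|w_{l,k}|\,S(a_{l,k},\theta_k)\Big)\le\kappa .\tag{2}$$

It holds, for example, if $\eta_k\le\kappa/(1+\max_l|w_{l,k}|)$.

### 4.2. Lower bound

**Definition 1.** *Let $W:=\max_l|w_{l,0}|$ and $\delta>0$. An initialization is $\delta$-aligned if, after sign flips, $h(a_{l,0},\theta_0)\ge\delta$ and $w_{l,0}\ge\delta W$ for all $l$.*

For instance, a zero output layer is aligned with $\delta=\min_l|h(a_{l,0},\theta_0)|$ if this number is positive. Define

$$\ell_k:=\max_l\|a_{l,0}\|+\log(3+W+k),\qquad \ell_{-1}:=0,\qquad \mathcal E_N:=r\sum_{k=0}^{N-1}\frac{\ell_k^2-\ell_{k-1}^2}{\tau_k}.$$

For a constant ratio, $\mathcal E_N=r\ell_{N-1}^2/\tau$. In general, $\mathcal E_N$ is bounded exactly when $\sum_k\log k/(k\tau_k)<\infty$.

**Theorem 2.** *Under Assumption 1, there are $\kappa\in(0,1]$ and $c,C>0$, depending only on $\gamma,R,B,\rho$, for which the following hold for every $\delta$-aligned initialization.*

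*(i) If the steps satisfy (2) and $\mathcal E_N\le c\delta$, then*
$$\sum_{k<N}\|\theta_{k+1}-\theta_k\|\le C\,\mathcal E_N,$$
*and $\theta_0,\dots,\theta_N,\hat\theta_0,\dots,\hat\theta_{N-1}$ all lie within $\rho$ of $\theta_0$.*

*(ii) There is $c'>0$, depending also on $n$, such that if $\delta\ge1-\frac1{4n}$ and $\mathcal E_N\le c'$, the same conclusion holds for every constant step size $\eta\le c'/(1+W)$, without assuming (2).*

With a constant ratio, leaving the ball therefore takes at least
$$\exp\Big(\sqrt{c\delta\tau/r}-\max_l\|a_{l,0}\|\Big)-W-3$$
iterations. The theorem allows every layer of the generator to be trained.

The reason is as follows. Separability forces the hidden weights to advance along $v$ whenever they pass a gradient to the generator. They can advance only $O(\log k)$ in $k$ steps. Each unit of advance moves the generator by $O(\|a_l\|/\tau)=O(\log k/\tau)$.

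Almost every initialization becomes aligned after a short time, which gives the next result. In its statement and in Theorem 6, *almost every initial discriminator* means Lebesgue-almost every $(w,A)$, and also almost every $A$ when $w=0$.

**Corollary 3.** *Under Assumption 1, there is $\kappa>0$ such that the following hold for almost every initial discriminator and all steps satisfying (2).*

*(a) There are $c,\bar\eta,\bar\tau>0$ such that, if $\tau_k\equiv\tau\ge\bar\tau$ and $\eta_k\le\bar\eta$, then $\|\theta_k-\theta_0\|\le\rho$ for all $k\le e^{c\sqrt\tau}$.*

*(b) Fix a schedule with $\sum_k\log k/(k\tau_k)<\infty$. For every $\varepsilon>0$, there is $\bar\eta>0$ such that $\eta_k\le\bar\eta$ implies $\sum_{k=0}^\infty\|\theta_{k+1}-\theta_k\|\le\varepsilon$.*

*If $\zeta_i^\top\zeta_j\ge0$ at $\theta_0$ for all $i,j$, both statements also hold for every constant step size $\eta\le\bar\eta$, without assuming (2).*

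Part (b) includes $\tau_k=(k+1)^p$ for every $p>0$. Under such a schedule the generator barely moves, even in infinite time and even if $\sum_k\eta_k=\infty$.

### 4.3. The bound is sharp

Consider the Dirac GAN with $n=d=1$, $x_1=1$, $y_1=\theta$ and $\theta_0=-\frac12$. Initialize all $r$ neurons at $(w_l,a_l)=(0,1)$, and take $\eta_k=\kappa/(2+w_{1,k})$. Assumption 1 holds with $\rho=\frac14$, the initialization is $\frac15$-aligned, and the steps satisfy (2).

**Proposition 4.** *In this example, there are $c,C>0$ depending only on $\kappa$ such that, if $\theta_k,\hat\theta_k\le-\frac14$ for all $k<N$, then $\theta_N-\theta_0\ge c\,\mathcal E_N-Cr/\tau_0$.*

Thus $\mathcal E_N$ is the true order of the generator's progress. For constant $\tau$ with $\tau/r$ large, the first time at which $\theta_k$ or $\hat\theta_k$ leaves the ball is $\exp(\Theta(\sqrt{\tau/r}))$. That time is finite for every schedule with $\sum_k\log k/(k\tau_k)=\infty$.

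## 5. Permanent traps at every width and step size

In Proposition 4, the generated sample is the one closest to each neuron's decision boundary, so it keeps receiving a small gradient. If a real sample plays that role alone, the gradients passed to the generator are summable.

**Assumption 2.** *We have $x_1\ne0$. At $\theta=\theta_*$, every other real or generated sample $y$ satisfies $|x_1^\top y|>\|x_1\|^2$, and the half-space $\{y:x_1^\top y>0\}$ contains more real than generated samples.*

This condition is open, and it implies that no $\theta$ near $\theta_*$ matches the data. Let $a^\perp$ denote the component of $a$ orthogonal to $x_1$.

**Theorem 5.** *Suppose Assumption 2 holds, and let $\rho>0$ be small enough. For all $r\ge1$ and $\bar\eta,b>0$, there are $\alpha_*,w_*>0$ with the following property. From every point of the nonempty open set*

$$\mathcal U=\Big\{\|\theta-\theta_*\|<\tfrac\rho2,\quad a_l^\top x_1>\alpha_*,\quad\|a_l^\perp\|<b,\quad w_*<w_l<e^{a_l^\top x_1}\ \text{ for all } l\Big\},$$

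*and for all schedules $\eta_k\le\bar\eta$ and $\tau_k\ge1$, the generator converges to a point within $\rho$ of $\theta_*$. If $\sum_k\eta_k=\infty$, then $w_{l,k}\to\infty$ for every $l$.*

These trajectories do not converge to a stationary point when $\sum_k\eta_k=\infty$. No theorem on avoiding strict non-minimax points can therefore exclude them.

## 6. Failure from zero initialization

One might hope that the trap needs an unnatural starting point. We now show that it is reached in the setting of the implicit bias result of [11]. There $y_j=G\varphi_j$ with fixed features $\varphi_j$, only $G$ is trained, and $G_0=0$. This initialization satisfies neither Assumption 1 nor Assumption 2.

Take $n=3$, any $d\ge1$ and a unit vector $e\in\mathbb R^d$. Let $K=[\varphi_i^\top\varphi_j]$ be the Gram matrix of the features, and consider instances with

$$\begin{gathered}x_j=\chi_je,\qquad \chi_1=\tfrac1{50},\qquad \chi_2,\chi_3\in[1,1+\mu_0],\\ K=\phi\phi^\top+E,\qquad \phi=(1,1,-\tfrac12)^\top,\qquad \max_{i,j}|E_{ij}|\le\mu_0.\end{gathered}\tag{3}$$

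When $K$ is positive definite, as for $E=\mu_0I$, the generator can fit the data exactly under every matching.

**Theorem 6.** *There is an absolute constant $\mu_0>0$ for which the following holds for every instance (3), every width $r$, and almost every initial discriminator. For all sufficiently large $\tau$, there is $\bar\eta>0$ such that (1), started at $G_0=0$ with constant $\tau$ and constant $\eta\le\bar\eta$, satisfies $|w_{l,k}|\to\infty$ for all $l$ and $G_k\to G_\infty$, where*

$$W_1\Big(\tfrac13\textstyle\sum_j\delta_{x_j},\ \tfrac13\sum_j\delta_{G_\infty\varphi_j}\Big)\ge\tfrac16 .$$

The instance does not depend on $r$, $\tau$ or $\eta$. By Fatou's lemma, for a Gaussian initial discriminator, or any other with a density,
$$\lim_{\tau\to\infty}\ \liminf_{\eta\to0}\ \Pr[\text{training fails in this way}]=1.$$

In the proof, the generated samples move nearly along $\phi$. They first hold the neurons back from saturation, until all three samples are farther from the origin than $x_1$. The neurons then escape to infinity, with $x_1$ as their only support vector. The third generated sample stays on the wrong side of the origin forever.

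## 7. Conclusion

A linear loss does not prevent vanishing gradients when the discriminator has a trainable sigmoid layer. On separable samples, under the step-size conditions of Theorem 2, the generator advances by at most order $r\log^2k/\tau$ during an exponentially long period, and this order is attained. On the problems (3), large ratios and small steps lead from zero to a permanently wrong generator.

Theorems 2 and 6 concern ratios that are large relative to the width. They do not conflict with the experiments of [11], where $\tau\le5$ and $r=3000$. Constant step sizes for arbitrary separable samples, adaptive methods, and typical behavior from zero when $\tau$ is small relative to $r$ remain open.

## Appendix A. Proofs and missing details for Section 4

### A.1. Preliminaries

We write $\Delta$ for the increment over one iteration, $+$ for the next iterate, and a bar for an average over neurons. Under Assumption 1,

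$$v^\top\nabla_ah\ge\gamma S,\qquad\|\nabla_ah\|\le RS,\qquad\|\nabla_\theta h\|\le B\|a\|S.\tag{4}$$

We also use summation by parts. Suppose $U_{-1}=U'_{-1}=0$ and $U_j\le U'_j$ for $0\le j\le k$. Since $1/\tau_j$ is nonincreasing,

$$\sum_{j\le k}\frac{U_j-U_{j-1}}{\tau_j}\le\sum_{j\le k}\frac{U'_j-U'_{j-1}}{\tau_j}.\tag{5}$$

The next lemma describes one neuron trained against a fixed generator. We call this the *frozen flow*.

**Lemma 7.** *Let $h(a)=\frac1n\sum_{j=1}^m\psi(a^\top\zeta_j)$, where $v^\top\zeta_j\ge\gamma>0$ for all $j$. Consider $\dot w=h(a)$, $\dot a=w\nabla h(a)$. For each $a(0)$, all but at most one value of $w(0)$ give $wh(a)>0$ for all large $t$. This includes $w(0)=0$ whenever $h(a(0))\neq0$, which holds for almost every $a(0)$.*

**Proof.** We have $\frac d{dt}(wh)=h^2+w^2\|\nabla h\|^2\ge0$, so it suffices that $wh>0$ at one time. This proves the claim for $w(0)=0$. The zero set of $h$ is null because $h$ is strictly increasing along $v$.

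Let $\mathbf a(s)$ solve $\mathbf a'=\nabla h(\mathbf a)$ with $\mathbf a(0)=a(0)$, and put $H(s)=h(\mathbf a(s))$. Then $a(t)=\mathbf a(s(t))$, where $s(0)=0$, $\dot s=w$ and $\ddot s=H(s)$. Along $\mathbf a$, we have $|dS/ds|\le R^2S^2$, with $R=\max_j\|\zeta_j\|$. Hence, for some $c>0$,
$$H'(s)=\|\nabla h\|^2\ge\gamma^2S^2\ge c/(1+|s|)^2.$$

Suppose two solutions with $w^{(1)}(0)>w^{(2)}(0)$ both satisfy $wh\le0$ forever. Then $|w|$ is nonincreasing along each. Since $H$ is increasing, $w^{(1)}-w^{(2)}$ is nondecreasing. So along one of the solutions $|w|$ is bounded away from zero, and after a sign flip we may take $w>0$.

For that solution, $s\to\infty$, $s\le w(0)t$, and $H\le0$ on $[0,\infty)$. Thus
$$-\dot w=-H(s)\ge\int_s^\infty H'\ge\frac{c}{1+w(0)t}.$$
This forces $w\to-\infty$, a contradiction. ∎

### A.2. Proof of Theorem 2

**Proof.** Here $C$ denotes constants that depend only on $\gamma,R,B,\rho$. We choose $\kappa$ small, then $C_1\ge1$, and then $c$ small. Set

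$$L_k=C_1\ell_k,\qquad\epsilon=C_1^2\mathcal E_N,\qquad t_k=W+\sum_{j<k}\eta_j.$$

Monotonicity of $\tau_k$ gives $rL_k^2/\tau_k\le\epsilon$ for $k<N$. By the choice of $c$, we may take $\epsilon/\delta$ as small as needed, and in particular $\epsilon\le1$. After sign flips, we prove by induction that, for $k\le N$ and all $l$,

$$\|\theta_k-\theta_0\|\le\tfrac\rho2,\qquad\|a_{l,k}\|\le L_k,\qquad h(a_{l,k},\theta_k)\ge\tfrac{3\delta}4,\qquad\tfrac\delta2t_k\le w_{l,k}\le t_k.\tag{6}$$

This holds at $k=0$. Assume it holds up to some $k<N$.

*Step 1: one iteration.* Drop the iteration index. Put $h_l=h(a_l,\theta)$, $S_l=S(a_l,\theta)$ and $\xi_l=\eta\hat w_lS_l$. Since $\hat w_l=w_l+\beta\eta h_l$, (2) and (6) give

$$\hat w_l\ge w_l\ge0,\qquad\hat w_m\le2\hat w_l/\delta\ \text{ for all } m,\qquad0\le\xi_l\le\kappa.$$

Consider the convex set

$$\mathcal B_l=\big\{(a',\theta'):\ \|a'-a_l\|\le2R\xi_l,\ \ \|\theta'-\theta\|\le4BLr\bar\xi/\tau\big\}.$$

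The second radius is at most $4B\kappa/L$. For small $\kappa$, on $\mathcal B_l$ we therefore have $\|\theta'-\theta_0\|\le\rho$ and $\|a'\|\le2L$. Moreover, each $\zeta_j$ and each preactivation $a'^\top\zeta_j$ differs by at most $C\kappa$ from its value at $(a_l,\theta)$. Since $|\sigma''|\le\sigma'$, on $\mathcal B_l$ we obtain

$$\tfrac12S_l\le S\le2S_l,\qquad\|\nabla_ah-\nabla_ah(a_l,\theta)\|\le C\kappa S_l,\qquad\|\nabla_\theta h\|\le4BLS_l.\tag{7}$$

By (4), $(\hat a_l,\hat\theta)\in\mathcal B_l$. By (4) and (7), $(a_l^+,\theta^+)\in\mathcal B_l$ as well, and

$$v^\top\Delta a_l\ge\tfrac\gamma2\xi_l,\qquad\|\Delta\theta\|\le4BLr\bar\xi/\tau.\tag{8}$$

Integrating $\nabla_ah$ along the segment from $a_l$ to $a_l^+$ gives

$$h(a_l^+,\theta)-h_l\ge\eta\hat w_l(\gamma^2-C\kappa)S_l^2\ge\tfrac{\gamma^2}2\xi_lS_l.$$

In the same way, $h(\hat a_l,\theta)\ge h_l$. Moving $\theta$ within $\mathcal B_l$ changes $h$ by at most $C\epsilon S_l\bar\xi$. Hence

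$$h_l^+-h_l\ge\tfrac{\gamma^2}2\xi_lS_l-C\epsilon S_l\bar\xi,\qquad h(\hat a_l,\hat\theta)\ge h_l-C\epsilon\ge\tfrac\delta2.\tag{9}$$

The second inequality gives $\eta\delta/2\le\Delta w_l\le\eta$, which propagates the last bound in (6).

*Step 2: the neurons stay aligned.* Let $q_l=\xi_lS_l$. For all $l,m$,

$$S_l\xi_m=\eta\hat w_mS_lS_m\le\tfrac12\eta\hat w_m(S_l^2+S_m^2)\le q_l/\delta+q_m/2.$$

Since $\epsilon/\delta$ is small, (9) yields $h_l^+-h_l\ge\frac{\gamma^2}4q_l-C\epsilon\bar q$. Averaging over $l$ gives $\bar h^+-\bar h\ge\frac{\gamma^2}8\bar q$. As $\bar h$ starts positive and stays below $1$, the sum of $\bar q$ over iterations $0,\dots,k$ is at most $8/\gamma^2$. Therefore

$$h(a_{l,k+1},\theta_{k+1})\ge\delta-C\epsilon\ge\tfrac{3\delta}4.\tag{10}$$

*Step 3: the hidden weights grow logarithmically.* Let $\lambda=2\log(3+W+k)$. For every real $u$, we have $u\sigma'(u)\le\lambda\sigma'(u)+e^{-\lambda}$. Apply this to the preactivations at the extrapolated point. At each iteration up to $k$, (7) gives

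$$\Delta\|a_l\|^2=2\Delta a_l^\top\hat a_l+2\Delta a_l^\top(a_l-\hat a_l)+\|\Delta a_l\|^2\le C\lambda\xi_l+4\eta\hat w_le^{-\lambda}.$$

We have $\sum_{j\le k}\eta_j\hat w_{l,j}\le(k+1)(W+k+1)\le e^\lambda$. By (8), we also have $\sum_{j\le k}\xi_{l,j}\le\frac2\gamma(\|a_{l,k+1}\|+\|a_{l,0}\|)$. Summing over the iterations,

$$\|a_{l,k+1}\|^2\le\|a_{l,0}\|^2+4+C\lambda\big(\|a_{l,k+1}\|+\|a_{l,0}\|\big).$$

It follows that

$$\|a_{l,k+1}\|\le C\ell_k,\qquad\sum_{j\le k}\xi_{l,j}\le C\ell_k.\tag{11}$$

This constant does not depend on $C_1$. Choosing $C_1$ at least as large propagates the second bound in (6).

*Step 4: the generator's path.* By (11), $\sum_{i\le j}\ell_i\bar\xi_i\le C\ell_j^2$ for every $j\le k$. Then (8) and (5) give

$$\sum_{j\le k}\|\Delta\theta_j\|\le4BC_1r\sum_{j\le k}\frac{\ell_j\bar\xi_j}{\tau_j}\le CC_1\mathcal E_{k+1}\le\frac\rho2.$$

This closes the induction and proves (i).

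*Step 5: constant step sizes.* For (ii), we add two statements to (6):
$$1-h_l\le\tfrac1{2n},\qquad b_l:=\eta w_l(1-h_l)\le\kappa/2.$$
Both hold initially when $c'$ is small.

Since $1-h_l=\frac1n\sum_j\sigma(-a_l^\top\zeta_j)$, the first statement makes each summand at most $\frac12$. Thus $\frac12(1-h_l)\le S_l\le1-h_l$. With $\eta\le\kappa/2$, the second statement then implies (2), so Steps 1–4 apply. For small $c'$, (10) propagates the first statement.

For the second, (9) and $\xi_l\ge b_l/2$ give
$$1-h_l^+\le(1-h_l)\big(1-\tfrac{\gamma^2}8b_l+C\epsilon\big).$$
If $w_l<1$, then $b_l^+\le2\eta\le\kappa/2$. Otherwise,
$$b_l^+\le b_l(1+\eta)\big(1-\tfrac{\gamma^2}8b_l+C\epsilon\big).$$
For small $c'$, this is always at most $2b_l$, and is at most $b_l$ when $b_l\ge\kappa/4$. Hence $b_l^+\le\kappa/2$. ∎

### A.3. Proof of Corollary 3

**Proof.** Take $\kappa$ from Theorem 2 with radius $\rho/2$. Below, constants may depend on the instance and the initialization.

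By Lemma 7 and Fubini's theorem, for almost every initial discriminator there is a time $T>0$ at which the frozen flow at $\theta_0$ has $w_l>0$ and $h(a_l,\theta_0)>0$ for all $l$, after sign flips. So some bounded neighborhood $\mathcal V$ of this state consists of $\delta$-aligned states, for a fixed $\delta>0$.

Let $k_0$ be the first index with $\sum_{k<k_0}\eta_k\ge T$. Up to $k_0$, and while the generator is in the ball, (4) and $|h|<1$ keep the discriminator bounded. The generator's path up to $k_0$ therefore has length at most

$$C\sum_{k<k_0}\eta_k/\tau_k\le C\big(J\bar\eta+(T+1)/\tau_J\big)\qquad\text{for every }J\ge0.$$

In (a), this is small for large $\bar\tau$, by taking $J=0$. In (b), we have $\tau_J\to\infty$, so it is small for small $\bar\eta$. If $k_0=\infty$, we are done.

Otherwise, each discriminator update differs from an Euler step of the frozen flow by $O(\eta_k^2+\eta_k\|\hat\theta_k-\theta_0\|)$. Grönwall's inequality gives $\omega_{k_0}\in\mathcal V$ for suitable $\bar\eta$ and $\bar\tau$.

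Now apply Theorem 2(i) starting at $k_0$. In (a), $\mathcal E_N\le C\log^2(N+3)/\tau$, which is small enough for $N\le e^{c\sqrt\tau}$. In (b),

$$\sup_N\mathcal E_N\le C\sum_{j\ge0}\frac{\log(j+3)}{(j+3)\,\tau_{k_0+j}}.$$

Since $k_0\ge T/\bar\eta$, this tends to zero with $\bar\eta$, by dominated convergence.

Finally, suppose all $\zeta_i^\top\zeta_j\ge0$. After time $T$, the frozen flow satisfies
$$\tfrac d{dt}a_l^\top\zeta_j\ge w_l(T)\,\gamma^2\sigma'(a_l^\top\zeta_j)/n.$$
So every preactivation tends to $+\infty$. Consequently $h(a_l,\theta_0)\to1$ and $w_l/t\to1$ for all $l$. Increasing $T$, we may take $\delta=1-\frac1{4n}$ and apply Theorem 2(ii) instead. ∎

### A.4. Proof of Proposition 4

**Proof.** All neurons remain equal, so we drop the index $l$. While $\theta,\hat\theta\le-\frac14$, induction shows that $w,a,\theta$ are nondecreasing, that each extrapolated value is at least the current one, and that $h\ge\psi(1)>\frac15$ at both points. Also $\eta\hat w\le1$ and $\hat a\le a+1$. Since $|\hat\theta|\le\frac12$,

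$$\Delta a=\eta\hat w\big[\sigma'(\hat a)+|\hat\theta|\sigma'(\hat a\hat\theta)\big]\le\tfrac32\eta\hat w\,\sigma'(\hat a\hat\theta)\le1\le a.$$

Therefore

$$\Delta\theta=\frac r{\tau_k}\eta\hat w\,\hat a\,\sigma'(\hat a\hat\theta)\ge\frac{2r}{3\tau_k}a\,\Delta a\ge\frac{2r}{9\tau_k}\Delta(a^2).$$

After at most $\lceil15/\kappa\rceil$ iterations, $w\ge1$. From then on $\eta\hat w\ge\kappa/3$, so
$$\Delta(e^a)\ge e^a\Delta a\ge\tfrac\kappa3e^a\sigma'(a+1)\ge c.$$
Hence $a_{k+1}^2-a_0^2\ge c\ell_k^2-C$ for all $k<N$. Applying (5) gives the claim. ∎

## Appendix B. Proof of Theorem 5

**Proof.** Choose $\nu,\rho>0$ so that Assumption 2 holds on the closed $\rho$-ball around $\theta_*$, with $|x_1^\top y|\ge(1+2\nu)\|x_1\|^2$ for every other sample $y$. Write $\alpha=a^\top x_1$. The constants $c,C$ below do not depend on $\alpha_*$ or on $w_*\ge1$.

Consider the region $\|\theta-\theta_*\|\le\rho$, $\|a^\perp\|\le b+2$, $\alpha\ge\alpha_*$. For every sample $y$ other than $x_1$,
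$$a^\top y=\alpha\,x_1^\top y/\|x_1\|^2+O(1),$$
so $\sigma'(a^\top y)\le Ce^{-(1+2\nu)\alpha}$. As $\alpha\to\infty$, $h$ tends uniformly to $1/n$ times the excess of real over generated samples in the half-space. Thus, for large $\alpha_*$, throughout the region,

$$h\ge\frac1{2n},\qquad ce^{-\alpha}\le x_1^\top\nabla_ah\le Ce^{-\alpha},\qquad\|(\nabla_ah)^\perp\|+\|\nabla_\theta h\|\le Ce^{-(1+\nu)\alpha}.\tag{12}$$

We prove by induction that all iterates satisfy
$$\|\theta-\theta_*\|\le\tfrac{3\rho}4,\qquad\|a_l^\perp\|\le b+1,\qquad\alpha_l\ge\alpha_*,\qquad w_*\le w_l\le e^{\alpha_l}.$$

By (12), the extrapolation gives $0\le\hat\alpha_l-\alpha_l\le C$ and $w_l\le\hat w_l\le(1+\bar\eta)w_l$. It moves $\theta$ and $a_l^\perp$ by at most $Ce^{-\nu\alpha_*}$. So for large $\alpha_*$ the extrapolated point lies in the region. Applying (12) there,

$$c\,\eta w_le^{-\alpha_l}\le\Delta\alpha_l\le C,\qquad\|\Delta a_l^\perp\|\le Ce^{-\nu\alpha_l}\Delta\alpha_l,\qquad\|\Delta\theta\|\le C\sum_le^{-\nu\alpha_l}\Delta\alpha_l.$$

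The increments of $\alpha_l$ are nonnegative and bounded. Hence the sum of $e^{-\nu\alpha_l}\Delta\alpha_l$ over the iterations is at most $C\int_{\alpha_*}^\infty e^{-\nu s}ds$. For large $\alpha_*$, this preserves the bounds on $\theta$ and $a_l^\perp$.

With $w_*=\max\{1,1/c\}$, we also have
$$\Delta(e^{\alpha_l})\ge c\,\eta w_l\ge\eta\ge\Delta w_l\ge\eta/(2n).$$
This closes the induction and proves the claim about $w_l$. The generator's path has finite length, so it converges. ∎

## Appendix C. Proofs and missing details for Section 6

### C.1. Elementary inequalities

In this appendix, $\epsilon:=\chi_1=\frac1{50}$. Given $\mu>0$, call a configuration *admissible* if $\alpha>0$, $0<p\le1$, $\chi_2,\chi_3\in[1,1+\mu]$, and $Y,o\in\mathbb R^3$ satisfy

$$\|Y-p\phi\|_\infty\le\mu p,\qquad\|o\|_\infty\le\mu.$$

Put $u=\alpha p$ and $s_j=\sigma'(\alpha Y_j+o_j)$, and define

$$V=\frac13\sum_j\big[\sigma(\alpha\chi_j)-\sigma(\alpha Y_j+o_j)\big],\qquad P=\frac13\sum_j\big[\chi_j\sigma'(\alpha\chi_j)-Y_js_j\big].$$

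**Lemma 8.** *There are absolute constants $\mu\in(0,\frac1{200}]$, $c,C,\alpha_0>0$, $u_2>\frac32$ and $p_2\in(\frac15,1)$ such that every admissible configuration satisfies the following.*

*(a) $P>0$ if $\alpha\le\alpha_0$, and $V\ge c$ if $\alpha\ge\alpha_0$.*

*(b) If $u\le u_2$, then $\phi^\top s\ge c$ and $P\le Ce^{-\epsilon\alpha}$.*

*(c) If $p\le\frac15$ and $u=\frac32$, then $P\le-c/\alpha$.*

*(d) If $p\ge\frac15$ and $u\ge u_2$, then $P\ge ce^{-\epsilon\alpha}$ and $\|s\|_\infty\le Ce^{-4\epsilon\alpha}$.*

*(e) If $p\ge p_2$ and $u\le u_2$, then $P\ge c$.*

**Proof.** Let $Q(u)=\sum_j\phi_j\sigma'(u\phi_j)=2\sigma'(u)-\frac12\sigma'(u/2)$. On any bounded range of $u$,

$$\phi^\top s=Q(u)+O(\mu),\qquad Y^\top s=p\,\big(Q(u)+O(\mu)\big).\tag{13}$$

The sign of $Q(u)$ is that of $2\cosh(u/4)-\cosh(u/2)$, which is a quadratic in $\cosh(u/4)$. So $Q$ has a single zero $u_0$ on $[0,\infty)$, and it is positive before $u_0$ and negative after.

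Since $\sigma'(\frac32)>0.149$ and $\sigma'(\frac34)<0.218$, we have $\frac32Q(\frac32)>0.28$. Hence $u_0>\frac32$. Choose $u_2\in(\frac32,u_0)$ so that $Q\le\frac14\epsilon\sigma'(5\epsilon u_0)$ on $[u_2,u_0]$. We choose $\mu$ last, small enough for each of the following arguments.

(a) At $\alpha=\mu=0$, we have $3P=\frac14(\epsilon+2-\frac32p)\ge\frac18$ for all $p\in[0,1]$. Continuity gives $\alpha_0$. Next, for $j=1,2$,
$$\sigma(\alpha Y_j+o_j)\le\sigma(\alpha)+\mu(\alpha+1)\sigma'(\alpha)\le\sigma(\alpha\chi_{j+1})+\mu.$$
Since $Y_3<0$, also $\sigma(\alpha Y_3+o_3)\le\frac12+\mu$. Thus $3V\ge\psi(\epsilon\alpha_0)-3\mu$ for $\alpha\ge\alpha_0$.

(b) $Q$ is bounded away from zero on $[0,u_2]$. By (13), $\phi^\top s\ge c$ and $Y^\top s\ge0$. The latter gives the bound on $P$.

(c) Here $\alpha\ge7.5$. Use $t\sigma'(t)\le\frac14$ for the first data point and $t\sigma'(t)\le te^{-t}$ for the other two. By (13),
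$$3\alpha P\le\tfrac14+15e^{-7.5}-0.28+O(\mu)\le-0.02+O(\mu).$$

(d) We have $|Y_j|\ge(\frac12-\mu)/5\ge4\epsilon$, which gives the bound on $s$. It also gives $3P\ge\frac12\epsilon\sigma'(\epsilon\alpha)$ for all $\alpha$ above an absolute constant $\alpha_1$. For $\alpha\le\alpha_1$, (13) gives
$$3P\ge\epsilon\sigma'(\epsilon\alpha)-pQ(u)-O(\mu).$$
If $u\ge u_0$, then $Q(u)\le0$. Otherwise $\alpha\le5u_0$, so $pQ(u)\le\frac14\epsilon\sigma'(\epsilon\alpha)$. In both cases $3P\ge\frac12\epsilon\sigma'(\epsilon\alpha)$ for small $\mu$.

(e) At $p=1$ and $\mu=0$, we have $3P=\epsilon\sigma'(\epsilon\alpha)+\frac12\sigma'(\alpha/2)>0$. Since $\alpha\le5u_2$, compactness gives $p_2$. ∎

### C.2. Proof of Theorem 6

**Proof.** Take $\mu_0=\mu\min\{\frac1{10},\frac c4\}$, with $\mu$ and $c$ from Lemma 8. We show that the flow $\dot\omega=-\Lambda_\tau F(\omega)$ enters the open trap of Theorem 5, and then pass to (1). Below, $c,C$ are absolute constants, while $C'$ may depend on $r$ and the initialization but not on $\tau$. Throughout, $\tau$ is sufficiently large.

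*Step 1: reduction to one dimension.* The flow exists for all time, because $|\dot w_l|<1$ and the equations for $(G,A)$ have linear growth. Let $\perp$ denote projection orthogonal to $e$, and set

$$\alpha_l=e^\top a_l,\qquad Y_j=e^\top y_j,\qquad o_{lj}=(a_l^\perp)^\top y_j^\perp.$$

Define $s_l,V_l,P_l$ from these as in Section C.1. Then

$$\dot w_l=V_l,\qquad\dot\alpha_l=w_lP_l,\qquad\dot Y=\frac1{3\tau}K\sum_lw_l\alpha_ls_l.$$

Since $x_j^\perp=0$, we also have
$$\dot a_l^\perp=-\frac13w_l\sum_js_{lj}y_j^\perp,\qquad\dot G^\perp=\frac1{3\tau}\sum_{l,j}w_ls_{lj}a_l^\perp\varphi_j^\top.$$
Hence $\sum_l\|a_l^\perp\|^2+\tau\|G^\perp\|_F^2$ is conserved. As $G(0)=0$, at all times $\|a_l^\perp\|\le\|A(0)\|_F$ and $|o_{lj}|\le C'/\sqrt\tau\le\mu$.

*Step 2: the initial phase.* Apply Lemma 7 to the frozen flow at $G=0$, with the vectors $x_1,x_2,x_3$. For almost every initial discriminator, after sign flips, all $w_l$ and $\alpha_l$ are eventually positive. They then increase to infinity. Fix a time $T_0$ at which the frozen flow satisfies
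$$w_l>1,\qquad\alpha_l>\alpha_0,\qquad I:=\int_0^{T_0}\sum_lw_l\alpha_l\,dt>0.$$

As $\tau\to\infty$, the flow converges to the frozen flow uniformly on $[0,T_0]$. In particular $s_l\to\frac14\mathbf 1$, and

$$\tau Y(T_0)\to\frac I{12}K\mathbf1=\frac I8\Big(\phi+\frac23E\mathbf1\Big).$$

Set $p(T_0)=I/(8\tau)$. Then $\|Y-p\phi\|_\infty\le\mu p/4$ at $T_0$.

For $t\ge T_0$, call neuron $l$ *active* until the first time that $\alpha_lp=u_2$, and *inactive* afterwards. All neurons are active at $T_0$. Define $p$ by

$$\dot p=\frac1{3\tau}\sum_{l\text{ active}}w_l\alpha_l\,\phi^\top s_l.$$

Let $T\le\infty$ be the first time after $T_0$ at which $p=1$, or $\|Y-p\phi\|_\infty=\mu p$, or some $w_l\alpha_l=0$. On $[T_0,T)$, every neuron's configuration is admissible.

By (a), on this interval $\alpha_l\ge\alpha_0$ and $c\le\dot w_l\le1$. So $w_l\ge1$ and $w_m\le C'w_l$ for all $l,m$, and the third event cannot occur. By (b), $p$ is nondecreasing. Steps 3–5 take place on $[T_0,T)$.

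*Step 3: all neurons stay active while $p\le\frac15$.* Suppose some $\alpha_lp$ reaches $\frac32$ while $p\le\frac15$, and consider the first such time. Until then all neurons are active. By (b),
$$\tfrac d{dt}e^{\epsilon\alpha_m}\le Cw_m\le C\tau\dot p\qquad\text{for every }m.$$
Hence $\alpha_m\le C'\log\tau$. At the time in question, (c) gives

$$\frac d{dt}(\alpha_lp)=p\,w_lP_l+\alpha_l\dot p\le w_l\Big(-\frac1{C'\log^2\tau}+\frac{C'\log^2\tau}\tau\Big)<0.$$

This is impossible at a first hitting time.

*Step 4: the generator stays near the ray through $\phi$.* A neuron becomes inactive only when $p>\frac15$. By (d) and the monotonicity of $p$, it then keeps $\alpha_lp\ge u_2$ and satisfies

$$\dot\alpha_l\ge c\,w_le^{-\epsilon\alpha_l},\qquad w_l\alpha_l\|s_l\|_\infty\le C\alpha_le^{-3\epsilon\alpha_l}\dot\alpha_l.\tag{14}$$

So its total contribution to $Y$ while inactive is at most $C/\tau$. Now

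$$\frac d{dt}(Y-p\phi)=\frac1{3\tau}\sum_{l\text{ active}}w_l\alpha_lEs_l+\frac1{3\tau}\sum_{l\text{ inactive}}w_l\alpha_lKs_l.$$

For an active neuron, (b) gives $\|Es_l\|_\infty\le\mu_0\le\frac\mu4\phi^\top s_l$. Integrating,

$$\|Y-p\phi\|_\infty\le\frac\mu4p+\frac{Cr}\tau\mathbf 1_{\{p>1/5\}}\le\frac\mu2p.$$

So the second event in the definition of $T$ cannot occur.

*Step 5: the generator stops before $p=1$.* Once $p\ge p_2$, an active neuron has $\alpha_l\le u_2/p_2$ and, by (e), $\dot\alpha_l\ge cw_l$. Its contribution to $\dot p$ is thus at most $C\dot\alpha_l/\tau$, with integral at most $C/\tau$. Hence $p\le p_2+Cr/\tau<1$, and $T=\infty$.

*Step 6: entering the trap.* A neuron that stayed active forever would give $\dot p\ge c/\tau$ forever, contradicting $p<1$. So all neurons become inactive. Each $w_l$ grows linearly, and by (14) each $e^{\epsilon\alpha_l}$ grows at least quadratically. Therefore

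$$w_l\to\infty,\qquad a_l^\top x_1=\epsilon\alpha_l\to\infty,\qquad w_le^{-a_l^\top x_1}\to0.\tag{15}$$

By (14) and the bound on $a_l^\perp$, $\|\dot G\|$ is integrable. So $G(t)$ converges to some $G_*$, and $p(t)$ converges to some $p_*\in(\frac15,1)$.

At $G_*$, we have $Y_1,Y_2\ge4\epsilon$ and $Y_3\le-4\epsilon$, so Assumption 2 holds. Since $y\mapsto e^\top y$ is $1$-Lipschitz, at $G_*$ we also have

$$W_1\ge\frac13\sum_j(\chi_j-Y_j)\ge\frac13\big(2.02-1.5-3\mu\big)>\frac16.$$

Apply Theorem 5 at $G_*$, with step bound $1$, with $b=\|A(0)\|_F+1$, and with $\rho$ so small that $W_1\ge\frac16$ on the whole ball. By (15), the flow lies in $\mathcal U$ at some finite time $T_1$.

As $\eta\to0$, both GDA and EG converge to the flow uniformly on bounded time intervals, and $\mathcal U$ is open. Hence $\omega_{\lceil T_1/\eta\rceil}\in\mathcal U$ for all sufficiently small $\eta$. Theorem 5 then gives the conclusion. ∎
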